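# A Short Hardness Proof for Freight Car Dispatching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freight car dispatching asks for a cheapest assignment of empty cars to customer orders. Engels and Schrader proved that its decision version is strongly NP-complete once two cars of one type may replace a single car of another. We prove this theorem with one car per variable, one car per clause and one unit demand per literal. The only result the proof assumes is the NP-completeness of satisfiability. For the substitution scheme of their application, we also derive their rounding results from the integrality of network flows. Under their additional assumptions, namely that the timetable permits the necessary redispositions and that costs obey the triangle inequality, the argument gives approximation factor 3 in place of 4.

*Keywords:* dispatching, substitution, complexity, network flow, approximation

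## 1. Introduction

A railway that rents out freight cars must decide which empty car to send to which customer. Customers often accept more than one type, and some take two small cars in place of a large one. Engels and Schrader [6] showed that this option alone makes the *dispatching problem* (DP) hard. We regard this result ([6], Theorem 2 and Corollary 3) as their main theorem.

Section 2 gives a shorter proof of it. The remaining sections treat the algorithmic results of [6] and are independent of Section 2. Section 3 obtains a half-integral relaxed solution from one flow computation. Section 4 rounds it by a second one and, under the assumptions of [6], turns it into a 3-approximation. All comparisons and statement numbers refer to the preprint version of [6].

The reduction in [6] uses five cars and four demands for each variable, together with a lemma that classifies their zero-cost dispositions. Two shorter arguments can be taken from scheduling with job sizes 1 and 2. Lenstra, Shmoys and Tardos [7] start from three-dimensional matching, block surplus machines by dummy jobs and recover a perfect matching by counting. Ebenlendr, Krčál and Sgall [5] start from satisfiability and let a large job block one of two literal machines. Because they allow only two machines per job, they also need a machine for each clause and a job for each literal occurrence.

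We keep the blocking job of [5] and represent a whole clause by one small car, as in [6]. This removes the case analysis, the dummy jobs, the counting and the clause machines. Neither ingredient is new, and Bougeret, Jansen, Poss and Rohwedder [3, Theorem 2] use the same layout for a different problem, scheduling with uncertain processing times. There the uncertainty allows clause jobs to share a machine. Our observation is that the 2-to-1 substitution suffices for this purpose once occurrences are bounded as by Tovey [9].

We use the model of [6]. A *supply* $s_i=(l_i,t_i,c_i,n_i)\in S$ offers $n_i$ cars of type $t_i$ at location $l_i$ from time $c_i$ on. A *demand* $d_j=(l_j,t_j,c_j,n_j)\in D$ asks for $n_j$ cars of type $t_j$ at $l_j$ by time $c_j$. A *substitution* $(n_st_s,n_dt_d)\in\mathcal S$ lets $n_s$ cars of type $t_s$ count as $n_d$ cars of type $t_d$ and defines the *valency* $v(t_s,t_d)=n_d/n_s$. The *timetable* $\mathcal T$ lists connections $(l_a,c_a,l_b,c_b,r)$ by origin, departure, destination, arrival and cost per car. All numerical data are nonnegative integers.

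Supply $s_i$ is *in time* for $d_j$ if some connection leaves $l_i$ no earlier than $c_i$ and reaches $l_j$ no later than $c_j$. We write $r_{ij}$ for the cost of the earliest such connection. If $\mathcal S$ also has a rule for $(t_i,t_j)$, then $s_i$ *matches* $d_j$. An instance $I=(S,D,\mathcal S,\mathcal T)$ is *total* if $v(t_s,t_d)$ depends only on $t_s$. It is *2-heterogeneous* if every rule is 1-to-1 or 2-to-1.

A *dispatching* $\mathcal D$ sends $n_{ij}\ge 0$ cars along each matching pair and costs $c(\mathcal D)=\sum r_{ij}n_{ij}$. It is *LP-feasible* if

$$\sum\nolimits_j n_{ij}=n_i\qquad\text{for all } s_i\in S,\tag{1}$$

$$\lambda_j:=\sum\nolimits_i v(t_i,t_j)\,n_{ij}\le n_j\qquad\text{for all } d_j\in D,\tag{2}$$

and *feasible* if, in addition, all $n_{ij}$ are integers. Cheapest dispatchings of these two kinds are called *LP-optimal* and *optimal*. We call $\lambda_j$ the *load* of $d_j$. As in [6], unless stated otherwise, demand exceeds supply and a feasible dispatching exists.

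## 2. Complexity of Dispatching

The decision problem (DDP) asks whether an instance has a feasible dispatching of cost at most a given bound. We reduce from the following problem.

> [2LSAT] Decide whether a formula in conjunctive normal form, in which no literal belongs to more than two clauses, is satisfiable.

Satisfiability of formulas in conjunctive normal form is NP-complete [4], and Tovey's device [9] reduces it to 2LSAT. Replace the $k$ occurrences of a variable by new variables $y_1,\dots,y_k$ and add the clauses $\neg y_h\vee y_{h+1}$, with indices modulo $k$. These clauses hold exactly when all $y_h$ agree. Each literal now lies in one new clause and at most one old clause.

Let $\alpha$ be a 2LSAT formula with $m\ge1$ variables and $n$ clauses. We take $\mathcal S=\{(2t_1,t_3),(t_2,t_3)\}$ and call cars of type $t_1$ *small* and cars of type $t_2$ *large*. A demand for one car of type $t_3$, or *unit demand*, thus has room for one large car or two small ones. The instance $I_\alpha$ contains

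- for each literal $\ell$, a unit demand $d_\ell$;
- for each variable $x$, one large car, with zero-cost connections to $d_x$ and $d_{\neg x}$;
- for each clause $C$, one small car, with a zero-cost connection to $d_\ell$ for every $\ell\in C$.

To meet the conventions of the model, we add $n$ spare unit demands and connect every remaining supply–demand pair at cost 1. All locations are distinct. Cars are available and depart at time 0, and they arrive and are due at time 1. There are more demands than cars and all pairs match, so a feasible dispatching exists.

**Theorem 1.** *The instance $I_\alpha$ has a feasible dispatching of cost zero if and only if $\alpha$ is satisfiable.*

*Proof:* Given a satisfying assignment, send the car of each variable to its false literal and the car of each clause to one of its true literals. A false literal receives one large car and nothing else. A true literal receives only small cars, and at most two of them, since it lies in at most two clauses. This dispatching is feasible and costs zero.

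Given a feasible dispatching of cost zero, the car of each variable $x$ goes to $d_x$ or to $d_{\neg x}$. Declare that literal false and the other one true. The large cars fill the demands of all false literals. So the car of each clause, which goes to a literal of that clause, goes to a true one. Hence every clause is satisfied. □

**Corollary 2.** *(DDP) is strongly NP-complete for total 2-heterogeneous instances. This holds even if all supplied and demanded quantities are 1, all costs are 0 or 1, every supply matches every demand, and the cost bound is 0.*

*Proof:* The integers $n_{ij}\le n_i$ form a certificate that can be checked in polynomial time. The instance $I_\alpha$ is built in polynomial time, has the listed properties and contains only polynomially bounded numbers. It is total and 2-heterogeneous, with valencies $\frac12$ and $1$. Theorem 1 completes the proof. □

After deleting the connections of cost 1, the feasible dispatchings are precisely the former zero-cost ones. So if feasibility is not assumed, deciding it is already NP-complete for total 2-heterogeneous instances. This recovers the variant noted after Corollary 3 of [6].

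## 3. Network Model

The rest of the paper rests on the *flow integrality theorem* [1]: a feasible minimum cost flow problem with nonnegative rational costs, integral balances and integral lower and upper arc bounds has an integral optimal solution, and one can be found in polynomial time. The next lemma is the scaling argument of [6], written as a single change of variables.

**Lemma 3.** *Suppose we are given positive integers $a_i,w_j$ with $v(t_i,t_j)=a_i/w_j$ for all matching pairs. Then an LP-optimal dispatching in which every $a_in_{ij}$ is an integer can be found in polynomial time.*

*Proof:* Put $f_{ij}=a_in_{ij}$. Conditions (1) and (2) become $\sum_jf_{ij}=a_in_i$ and $\sum_if_{ij}\le w_jn_j$, and the cost becomes $\sum (r_{ij}/a_i)f_{ij}$. This is a minimum cost flow problem from the supplies through the demands to a common sink, with integral balances and bounds. □

For a total instance, let $p$ and $q$ be the least common multiples of the numerators and of the denominators of the valencies. Take $w_j=q$ and $a_i=q\,v(t_i)$, where $v(t_i)$ is the common valency of type $t_i$. Then $a_i$ divides $pq$, so all $n_{ij}$ are multiples of $1/(pq)$, as in Lemma 6 of [6].

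## 4. Approximate Dispatchings

An *application instance* is one with the substitution scheme studied in Section 4 of [6],

$$\mathcal S=\{(t_x,t_x),\ (t_y,t_y),\ (2t_x,t_z),\ (t_y,t_z)\}.$$

Here cars of type $t_x$ are small, cars of type $t_y$ are large, and $t_z$ occurs only in demands. Apply Lemma 3 with $a_i$ and $w_j$ equal to 1 for type $t_x$ and to 2 for the other types. We obtain an LP-optimal dispatching $\mathcal D$ that is integral on small cars and half-integral on large ones. It stays fixed from now on.

Let $G$ be the bipartite graph whose edges are the pairs $s_id_j$ with $n_{ij}\notin\mathbb Z$. Let $b_j$ be the amount of large cars that $\mathcal D$ sends to $d_j$, and let $U=\{d_j: b_j\notin\mathbb Z\}$. Thus $U$ is the set of demands of odd degree in $G$.

A demand is *over-satisfied* if its load exceeds $n_j$. Following [6], an integral dispatching $(n'_{ij})$ satisfying (1) is *0.5-upgraded* if

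- $v(t_i,t_j)\,n'_{ij}\le n_j$ for each matching pair,
- each load is at most $n_j+\frac12$, and
- replacing one large car by a small one at each over-satisfied demand restores (2).

The next statement is Theorem 9 of [6]. Rounding through an auxiliary integral flow is the method of Shmoys and Tardos [8]. See also [2] for additive guarantees with sizes 1 and 2.

**Theorem 4.** *For an application instance, one can find in polynomial time a 0.5-upgraded dispatching $\mathcal D'$ with $c(\mathcal D')\le c(\mathcal D)$ and at most $\frac12|U|$ over-satisfied demands.*

*Proof:* Leave the small cars where they are. Dispatch all large cars at minimum cost subject to

$$\lfloor n_{ij}\rfloor\le n'_{ij}\le\lceil n_{ij}\rceil,\qquad \lfloor b_j\rfloor\le \sum_{s_i\text{ large}}n'_{ij}\le\lceil b_j\rceil .$$

This is a flow problem with integral balances and bounds, and $\mathcal D$ provides a solution. An integral optimum therefore gives $c(\mathcal D')\le c(\mathcal D)$. For a large supply we have $n'_{ij}\le\lceil n_{ij}\rceil\le n_j$, as required.

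Loads outside $U$ do not change, and loads in $U$ change by $\pm\frac12$. The changes sum to zero, so they split $U$ into a gaining half $U^+$ and a losing half $U^-$. An over-satisfied demand lies in $U^+$, hence has a large car, and its load is $n_j+\frac12$. Since this is not an integer, the demand has type $t_z$ and also receives a small car. Replacing one of its large cars by a small one lowers the load to $n_j$. □

To restore feasibility, Engels and Schrader move a small car from one end of a path in $G$ to the other. They assume that the timetable allows these moves and that costs obey the triangle inequality. Writing $r(P)$ for the sum of the costs $r_{ij}$ along a path $P$, we use these assumptions in the following form.

> (R) Let $P$ be a path in $G$ joining two demands $d_j,d_k\in U$ of type $t_z$, both filled exactly by $\mathcal D$. If $\mathcal D$ sends a small car from $s_i$ to $d_j$, then $s_i$ is in time for $d_k$ and $r_{ik}\le r_{ij}+r(P)$.

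**Theorem 5.** *For an application instance satisfying (R), one can find in polynomial time a feasible dispatching of cost at most $3c(\mathcal D)$, and hence at most three times the optimum.*

*Proof:* Start from the dispatching $\mathcal D'$ constructed above. Direct an edge of $G$ towards its supply if it was rounded up, and towards its demand otherwise. Outdegree minus indegree is then $1$ on $U^+$, $-1$ on $U^-$ and $0$ elsewhere. A directed trail starting in $U^+$ can therefore get stuck only in $U^-$. Take a shortest directed path from $U^+$ to $U^-$, delete its edges, remove its ends from these two sets, and repeat. This pairs the nodes of $U^+$ with those of $U^-$ by edge-disjoint paths.

Let $d_j$ be over-satisfied, and let $P$ be the path to its partner $d_k$. The load of $d_k$ in $\mathcal D'$ is a multiple of $\frac12$ and is at most $n_k-\frac12$.

If it is at most $n_k-1$, round every edge of $P$ the other way. Edges rounded up and down alternate along $P$, so the only effect on the totals is that $d_j$ loses a large car and $d_k$ gains one.

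Otherwise the load is $n_k-\frac12$. Then $d_k$, like $d_j$, has type $t_z$ and was filled exactly by $\mathcal D$. By (R) we may redirect a small car from $d_j$ to $d_k$.

In both cases (2) now holds at $d_j$ and $d_k$, condition (1) is preserved, and the cost rises by at most $r(P)$. The repairs do not interfere, because the paths share neither edges nor ends. Since $\mathcal D$ sends at least half a car along each edge of $G$, the final cost is at most

$$c(\mathcal D')+\sum\nolimits_P r(P)\le c(\mathcal D)+2c(\mathcal D).\qquad\square$$

The proof needs (R) only for the paths it selects. No such path has an inner node that is still unpaired in $U$ when the path is chosen, so these paths are a possible output of the greedy path construction in Algorithm 1 of [6]. Theorem 5 thus gives Theorem 10 of [6] with factor 3. The same factor could be obtained in [6] by choosing the cheaper rounding direction on each path that needs a redisposition. Here the second flow computation makes both that choice and the treatment of cycles unnecessary.

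The factor 3 is best possible relative to $c(\mathcal D)$. On a line, place a unit demand of type $t_z$ and a small car at each of the points 0 and 2, a large car at 1, and a spare unit demand of type $t_z$ at 5. Let all pairs be in time, with distances as costs. Splitting the large car between 0 and 2 costs 1, whereas every feasible dispatching costs at least 3.
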